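\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathds{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cp}{C_{\mathrm{p}}}
\newcommand{\Cq}{C_{\mathrm{q}}}

\title{Quantum $f$-divergences on tensor powers determine\\ finite-dimensional channels up to equivalence and transposition}
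\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a single copy, the quantum $f$-divergences built from the Hockey-Stick divergence cannot tell a pair of full-rank states from a pair of probability distributions. We show that on tensor powers they miss only a transposition. Two classical-quantum channels with a finite alphabet and finite-dimensional outputs have the same $f$-divergences, or merely the same Holevo information, for all correlated inputs of all block lengths if and only if quantum channels convert each into the other, possibly after all outputs of one are transposed. A single block length suffices; it depends only on the dimension, but we do not bound it explicitly. Two consequences concern capacities. First, a wiretap channel of this kind has positive private capacity as soon as the receiver ties with the eavesdropper in Holevo information at one input distribution of full support, unless their channels are equivalent in the above sense. Second, a finite-dimensional quantum channel and its complement both have zero quantum capacity if and only if the channel is both degradable and antidegradable. The proof inverts the trace representation of Beigi, Hirche and Tomamichel for R\'enyi divergences of integer order.
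\end{abstract}

\tableofcontents

\section{Introduction}

A divergence reduces two states to a number, and one would like to know how much a family of such numbers retains. For probability distributions the answer is known: the $f$-divergences determine a pair up to conversion by stochastic maps in both directions~\cite{blackwell}. For quantum states, Hirche and Tomamichel~\cite{HT}, building on a formula of Frenkel~\cite{frenkel}, introduced the family
\begin{align}
D_f(\rho\|\sigma)=\int_1^\infty\Big(f''(\gamma)E_\gamma(\rho\|\sigma)+\gamma^{-3}f''(\gamma^{-1})E_\gamma(\sigma\|\rho)\Big)\dd\gamma,
\qquad E_\gamma(\rho\|\sigma)=\tr(\rho-\gamma\sigma)_+ . \label{Eq:Df}
\end{align}
It contains the Umegaki relative entropy, and it gives rise to new R\'enyi divergences $D_\alpha$.

Beigi, Hirche and Tomamichel~\cite{BHT} found two representations of these quantities, and both are our starting point. The first writes $D_f(\rho\|\sigma)$, for full-rank states, as the integral of $f$ against a probability measure that does not depend on $f$; see also~\cite{LHC}. It follows that every such pair has a classical twin, a pair of distributions with the same $f$-divergences and the same Holevo information for every prior. So on one copy these quantities do not even reveal whether the states commute. The second is the trace representation
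\begin{align}
e^{(k-1)D_k(\rho\|\sigma)}=(k-1)\int_0^\infty\tr\Big[\big(\rho(\sigma+r\Id)^{-1}\big)^k\Big]\dd r,\qquad k=2,3,\dots, \label{Eq:intro-trace}
\end{align}
which Liu, Hirche and Cheng~\cite{LHC} later extended to all real orders above one. The resolvent in this formula does not factorize over tensor products. Hence several copies may reveal more than one does. In this work we determine exactly how much more.

Let $W=(W_x)$ and $V=(V_x)$ be classical-quantum channels with the same finite alphabet $\cX$ and finite-dimensional outputs. We write $V\sim W$ if one quantum channel maps every $W_x$ to $V_x$ and another maps every $V_x$ to $W_x$. Let $W^\T=(W_x^\T)$ be the transposed channel and $I(P,W)$ the Holevo information. Our main result, Theorem~\ref{Thm:main}, is
\begin{align}
I(P,W^{\otimes n})=I(P,V^{\otimes n})\ \text{ for all $n$ and all distributions $P$ on $\cX^n$}
\quad\Longleftrightarrow\quad V\sim W\ \text{ or }\ V\sim W^\T. \label{Eq:intro-main}
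\end{align}
The same holds with the Holevo information replaced by the $f$-divergences between pairs of outputs, or only by the R\'enyi divergences of integer order. By Theorem~\ref{Thm:finite}, it is enough to check one block length $n(d)$, which depends only on a bound $d$ on the output dimensions. We do not obtain an explicit bound on $n(d)$.

The first application is to secret communication. Classically, the private capacity of a wiretap channel vanishes exactly when the eavesdropper's channel is less noisy than the receiver's, which is a condition on a single use~\cite{CK}. With quantum outputs it has to be imposed at every block length~\cite{watanabe,HRF}. Private information is not additive even for classical inputs~\cite{TBR}, see also~\cite{HS}. Moreover, the regularized less noisy order is now known to be strictly weaker than degradability~\cite{ZW1,ZW2}, see also~\cite{hirche}. We show that its equality case is nevertheless rigid. If the receiver has the channel $W$, the eavesdropper has $V$, and $p$ has full support, then Theorem~\ref{Thm:tie} gives
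\begin{align}
I(p,W)\geq I(p,V),\quad V\not\sim W,\quad V\not\sim W^\T\qquad\Longrightarrow\qquad \Cp(W,V)>0, \label{Eq:intro-tie}
\end{align}
where $\Cp$ is the private capacity. The new case is that of equality. In particular, unless two receivers are equivalent up to transposition, one of them can be sent messages that are secret from the other. We give an example where this is possible in both directions, although the two receivers see unitarily equivalent pairs of states for any two product inputs.

The second application is a converse to the no-cloning argument. That argument shows that neither output of an isometry receives quantum information when each can simulate the other. For a finite-dimensional quantum channel $\cN$ with complement $\cN^c$ and quantum capacity $\Cq$, Theorem~\ref{Thm:complement} shows that there is no other way for this to happen:
\begin{align}
\Cq(\cN)=\Cq(\cN^c)=0\quad\Longleftrightarrow\quad \cN\text{ is both degradable and antidegradable.}
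\end{align}
Singh and Datta~\cite{SD} had shown that one of the two capacities is positive for almost every channel whose output and environment differ in dimension. The last step of our proof uses a theorem of M\"uller-Hermes and Singh~\cite{MS}.

To our knowledge, the results closest to Equation~\eqref{Eq:intro-main} are the quantum Blackwell theorems of Shmaya, Buscemi and Jen\v{c}ov\'a~\cite{shmaya,buscemi,jencova} and de la Salle's theorem on complete isometries~\cite{delasalle}. In all of them, the two objects are compared with the help of a common quantum reference system that can be chosen freely. Without a reference, Alberti and Uhlmann~\cite{AU} treated pairs of qubit states. Whether additive R\'enyi divergences determine a pair of states is studied in~\cite{GLW,additive}. Our hypothesis involves no reference system and no entangled input, and we are not aware of an earlier result of this kind for general channels.

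The proof recovers the ordered correlation functions
\begin{align}
\tr\big[W_{x_1}\sigma^{z_1-1}W_{x_2}\sigma^{z_2-1}\cdots W_{x_k}\sigma^{z_k-1}\big],\qquad z_1+\dots+z_k=1,
\end{align}
where $\sigma$ is an average output. That such data determine an experiment is due to Gu\c{t}\u{a} and Jen\v{c}ov\'a~\cite{GJ}. Equation~\eqref{Eq:intro-trace} gives only an average of these functions over the exponents and over all orderings. De la Salle selects one ordering by placing suitable matrices in the reference system, and we borrow the idea of letting other tensor factors do the selection. Our other factors, however, are further uses of the unknown channel. We first show that their two-point function can be read off from the data. We then use high powers of it to localize the average at one value of the exponents and one cyclic ordering. A two-point function cannot tell an ordering from its mirror image, and this accounts for the transposition.

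Section~\ref{Sec:prelim} collects definitions and known facts. In Section~\ref{Sec:rep} we adapt the trace representation to tensor products and invert it. Section~\ref{Sec:main} contains the main theorems and examples that show what their hypotheses are needed for. The applications to capacities are in Section~\ref{Sec:app}.

\section{Definitions and preliminary results}\label{Sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite dimensional and all input alphabets are finite. We write $S$ for the von Neumann entropy and $D$ for the Umegaki relative entropy, with natural logarithms. A quantum channel is a completely positive trace-preserving map. A distribution is called \emph{positive} if it has full support.

A classical-quantum (cq) channel is a family of states $W=(W_x)_{x\in\cX}$. We extend it linearly by $W(u)=\sum_xu(x)W_x$ for $u\in\CC^\cX$. Its tensor power $W^{\otimes n}$ has the outputs $W_{x_1}\otimes\dots\otimes W_{x_n}$. The Holevo information at a distribution $p$ is
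\begin{align}
I(p,W)=S(W(p))-\sum_xp(x)S(W_x)=\sum_xp(x)D(W_x\|W(p)). \label{Eq:Holevo}
\end{align}
Two cq channels on $\cX$ are \emph{equivalent}, written $V\sim W$, if there are quantum channels $\Phi,\Psi$ with $\Phi(W_x)=V_x$ and $\Psi(V_x)=W_x$ for all $x$. They are \emph{equivalent up to transposition} if $V\sim W$ or $V\sim W^\T$.

The basis in which we transpose does not matter, since changing it conjugates $W^\T$ by a unitary. Let $\Theta$ denote the transposition map. If $\Phi$ is a quantum channel then so is $\Theta\circ\Phi\circ\Theta$. Hence $V\sim W$ implies $V^\T\sim W^\T$, and equivalence up to transposition is an equivalence relation.

Every cq channel is equivalent to its restriction to the span of the supports of its outputs. In proofs we make this restriction without comment, so that $W(p)$ is positive definite whenever $p$ is positive.

\subsection{$f$-divergences and their derivatives}

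Let $\cF$ be the set of twice differentiable convex functions on $(0,\infty)$ that vanish at $1$. For $f\in\cF$, the divergence~\eqref{Eq:Df} satisfies the data processing inequality~\cite{HT}, and it is clearly unchanged when both states are transposed. For $f(\gamma)=\gamma\log\gamma$ it equals $D$~\cite{frenkel,HT}. We also use Equation~\eqref{Eq:Df} for polynomials $f$ that are not convex. The R\'enyi divergence of integer order $k\geq2$ is defined by
\begin{align}
e^{(k-1)D_k(\rho\|\sigma)}=1+D_{\gamma^k-1}(\rho\|\sigma)=1+\sum_{j=2}^k\binom kjD_{(\gamma-1)^j}(\rho\|\sigma). \label{Eq:Dk}
\end{align}
For any operator $A$ and any positive definite $B$, set
\begin{align}
J_k(A,B)=\int_0^\infty\tr\Big[\big(A(B+r\Id)^{-1}\big)^k\Big]\dd r .
\end{align}

\begin{theorem}[{\cite[Theorems 2.2 and 3.2]{BHT}}]\label{Thm:BHT}
For positive definite states $\rho,\sigma$ and every integer $k\geq2$,
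\begin{align}
\frac{\partial^k}{\partial\lambda^k}D(\lambda\rho+(1-\lambda)\sigma\|\sigma)\Big|_{\lambda=0}&=(-1)^k(k-2)!\,D_{(\gamma-1)^k}(\rho\|\sigma), \label{Eq:deriv}\\
e^{(k-1)D_k(\rho\|\sigma)}&=(k-1)J_k(\rho,\sigma). \label{Eq:trace}
\end{align}
\end{theorem}

Since $E_\gamma(\rho\|\sigma)=1-\gamma+\gamma E_{1/\gamma}(\sigma\|\rho)$, the left side of Equation~\eqref{Eq:trace} equals $k(k-1)\int_0^\infty\gamma^{k-2}E_\gamma(\rho\|\sigma)\dd\gamma$. After rescaling both arguments we get, for all positive definite $A$ and $B$,
\begin{align}
J_k(A,B)=k\int_0^\infty\gamma^{k-2}\tr(A-\gamma B)_+\dd\gamma . \label{Eq:moments}
\end{align}

The next lemma passes from the Holevo information to the R\'enyi divergences.

\begin{lemma}\label{Lem:Holevo-Renyi}
Suppose $I(p,W)=I(p,V)$ for all distributions $p$. Then $D_k(W(p)\|W(q))=D_k(V(p)\|V(q))$ for all positive distributions $p,q$ and all integers $k\geq2$.
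\end{lemma}
\begin{proof}
Let $p_\lambda=\lambda p+(1-\lambda)q$. The function $\lambda\mapsto D(W(p_\lambda)\|W(q))+I(p_\lambda,W)$ is affine, because the terms $S(W(p_\lambda))$ cancel. The same holds for $V$. So the derivatives in Equation~\eqref{Eq:deriv} agree for the two channels, and the claim follows from Equation~\eqref{Eq:Dk}.
\end{proof}

\subsection{Correlation functions}

Let $p$ be a positive distribution and $\sigma=W(p)$. For $k\geq1$, a tuple $\bu=(u_1,\dots,u_k)$ of vectors in $\CC^\cX$, and $z\in\CC^k$ with $z_1+\dots+z_k=1$, define
\begin{align}
K^W_p(\bu;z)=\tr\big[W(u_1)\sigma^{z_1-1}\,W(u_2)\sigma^{z_2-1}\cdots W(u_k)\sigma^{z_k-1}\big].
\end{align}
This is an entire function of $(\bu,z_1,\dots,z_{k-1})$. It stays bounded when only the imaginary parts of the $z_j$ vary. One may picture $u_1,\dots,u_k$ on a circle of length one, with an arc of complex length $z_j$ between $u_j$ and $u_{j+1}$. The following properties are immediate from the definition.
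\begin{itemize}
\item[(K1)] $K^W_p$ is invariant under a simultaneous cyclic shift of $\bu$ and $z$.
\item[(K2)] An entry $u_{j+1}=p$ may be deleted, if the arcs $z_j,z_{j+1}$ are merged into one of length $z_j+z_{j+1}$.
\item[(K3)] Transposition reflects the circle: $K^{W^\T}_p(\bu;z)=K^W_p(u_k,\dots,u_1;z_{k-1},\dots,z_1,z_k)$.
\end{itemize}

The following is a version of the equivalence criterion of Gu\c{t}\u{a} and Jen\v{c}ov\'a~\cite{GJ}, which rests on Petz's theory of sufficiency~\cite{petz}. We include a proof of the form that we need.

\begin{proposition}\label{Prop:reconstruct}
If for one positive distribution $p$ we have $K^W_p=K^V_p$ for every $k\geq1$, then $V\sim W$.
\end{proposition}
\begin{proof}
Let $\sigma=W(p)$ and $\tau=V(p)$. For $x\in\cX$ and $t\in\RR$ consider the Hermitian operators
\begin{align}
A_{x,t}=\sigma^{-\frac12+it}W_x\sigma^{-\frac12-it},\qquad B_{x,t}=\tau^{-\frac12+it}V_x\tau^{-\frac12-it},
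\end{align}
and let $\mathfrak A$ and $\mathfrak B$ be the unital algebras that they generate. The number $\tr[\sigma A_{x_1,t_1}\cdots A_{x_k,t_k}]$ is a value of $K^W_p$, with $z_j=i(t_{j+1}-t_j)$ for $j<k$ and $z_k=1+i(t_1-t_k)$. Hence $\tr[\sigma R(A)]=\tr[\tau R(B)]$ for every noncommutative polynomial $R$. Applying this to $R^*R$ shows that $R(A)=0$ if and only if $R(B)=0$. So $B_{x,t}\mapsto A_{x,t}$ extends to a unital $*$-isomorphism $\theta:\mathfrak B\to\mathfrak A$ with $\tr[\sigma\theta(b)]=\tr[\tau b]$.

For $b\in\mathfrak B$ and real $t$ we have $\tau^{it}b\tau^{-it}\in\mathfrak B$ and $\theta(\tau^{it}b\tau^{-it})=\sigma^{it}\theta(b)\sigma^{-it}$, as one checks on the generators. Both statements extend to complex $t$ by analyticity. Taking $it=-\frac12$ and $b=B_{x,0}$, we find that $b_x=\tau^{-1}V_x$ lies in $\mathfrak B$ and that $\theta(b_x)=\sigma^{-1}W_x$.

Because $\mathfrak B$ is invariant under conjugation by $\tau^{it}$, Takesaki's theorem~\cite{takesaki} provides a unital completely positive map $\cE$ from all operators onto $\mathfrak B$ such that $\tr[\tau\cE(Y)]=\tr[\tau Y]$ and $\cE(bY)=b\,\cE(Y)$ for $b\in\mathfrak B$. Then, for every $Y$,
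\begin{align}
\tr\big[W_x\,\theta(\cE(Y))\big]=\tr\big[\sigma\,\theta(b_x\cE(Y))\big]=\tr\big[\tau\,\cE(b_xY)\big]=\tr[V_xY].
\end{align}
So the adjoint of $\theta\circ\cE$ is a quantum channel that maps each $W_x$ to $V_x$. The other direction follows by symmetry.
\end{proof}

\section{A trace representation for tensor products and its inversion}\label{Sec:rep}

In this section we recover the correlation functions from the R\'enyi divergences. We say that two cq channels $W$ and $V$ \emph{match} if
\begin{align}
D_k\big(W^{\otimes n}(P)\big\|W^{\otimes n}(Q)\big)=D_k\big(V^{\otimes n}(P)\big\|V^{\otimes n}(Q)\big) \label{Eq:match}
\end{align}
for all $n\geq1$, all integers $k\geq2$ and all positive distributions $P,Q$ on $\cX^n$.

\subsection{From resolvents to complex powers}

Unlike resolvents, complex powers factorize over tensor products, so we first rewrite $J_k$ in terms of them. For $k\geq2$ let $\HH_k=\{t\in\RR^k:\sum_jt_j=0\}$, with the measure $\mathrm dt=\mathrm dt_1\cdots\mathrm dt_{k-1}$. This measure is invariant under permutations of all $k$ coordinates. For $t\in\HH_k$ set
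\begin{align}
z_j=z_j(t)=\frac1k+it_j,\qquad w_k(t)=\frac1{(2\pi)^{k-1}}\prod_{j=1}^k\frac{\pi}{\sin\pi z_j}.
\end{align}
The weight $w_k$ is complex in general. It is smooth, symmetric and integrable, and $w_k(0)>0$.

\begin{lemma}\label{Lem:Mellin}
For $k\geq2$, a positive definite $\sigma$ and any operators $X_1,\dots,X_k$,
\begin{align}
\int_0^\infty\tr\big[X_1(\sigma+r\Id)^{-1}\cdots X_k(\sigma+r\Id)^{-1}\big]\dd r=\int_{\HH_k}\tr\big[X_1\sigma^{z_1-1}\cdots X_k\sigma^{z_k-1}\big]\,w_k(t)\dd t .
\end{align}
In particular, $\int_{\HH_k}w_k(t)\dd t=\frac1{k-1}$.
\end{lemma}
\begin{proof}
For $s_j>0$, the Schwartz function $\varphi_j(y)=e^{y/k}/(s_j+e^y)$ has the Fourier transform
\begin{align}
\widehat\varphi_j(t_j)=\int_\RR\varphi_j(y)e^{it_jy}\dd y=\int_0^\infty\frac{r^{z_j-1}}{s_j+r}\dd r=\frac{\pi s_j^{z_j-1}}{\sin\pi z_j}.
\end{align}
By the convolution theorem,
\begin{align}
\int_0^\infty\prod_{j=1}^k\frac{1}{s_j+r}\dd r=\int_\RR\prod_{j=1}^k\varphi_j(y)\dd y=\frac1{(2\pi)^{k-1}}\int_{\HH_k}\prod_{j=1}^k\widehat\varphi_j(t_j)\dd t=\int_{\HH_k}\prod_{j=1}^ks_j^{z_j-1}\,w_k(t)\dd t .
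\end{align}
The claim follows by inserting the spectral decomposition of $\sigma$ in each of the $k$ places.
\end{proof}

For $k=2$ the weight is the probability density $w_2(t)=\frac{\pi}{2\cosh^2\pi t}$, and the lemma is a known identity, see for example~\cite{SBT}.

Polarizing $J_k$ produces a sum over orderings. We therefore consider functions of a permutation $\eta\in S_k$ and a point $t\in\HH_k$, and define
\begin{align}
F^W_{p,\bu}(\eta,t)=K^W_p\big(u_{\eta(1)},\dots,u_{\eta(k)};z(t)\big),\qquad
\langle F\rangle_k=\sum_{\eta\in S_k}\int_{\HH_k}F(\eta,t)\,w_k(t)\dd t .
\end{align}

\begin{proposition}\label{Prop:polar}
Suppose that $W$ and $V$ match. For all $k\geq2$ and $n\geq1$, all positive distributions $p_1,\dots,p_n$ on $\cX$ and all $k$-tuples $\bu_1,\dots,\bu_n$,
\begin{align}
\Big\langle\prod_{l=1}^nF^W_{p_l,\bu_l}\Big\rangle_k=\Big\langle\prod_{l=1}^nF^V_{p_l,\bu_l}\Big\rangle_k . \label{Eq:polar}
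\end{align}
\end{proposition}
\begin{proof}
Let $Q=p_1\otimes\dots\otimes p_n$. By Equation~\eqref{Eq:trace},
\begin{align}
J_k\big(W^{\otimes n}(U),W^{\otimes n}(Q)\big)=J_k\big(V^{\otimes n}(U),V^{\otimes n}(Q)\big)
\end{align}
for all positive distributions $U$. Both sides are homogeneous polynomials of degree $k$ in $U$, so they agree for all $U\in\CC^{\cX^n}$. Write $\bu_l=(u_{l,1},\dots,u_{l,k})$, take $U=\sum_j\epsilon_j\,u_{1,j}\otimes\dots\otimes u_{n,j}$, and compare the coefficients of $\epsilon_1\cdots\epsilon_k$. Each coefficient is a sum over $S_k$ of integrals as in Lemma~\ref{Lem:Mellin}. After applying that lemma, the trace factorizes over the $n$ systems.
\end{proof}

All $n$ factors in Equation~\eqref{Eq:polar} are evaluated at the same point $(\eta,t)$. So once some of them are known to be equal for $W$ and $V$, they can serve as test functions for the others.

\subsection{The two-point function}

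Fix positive distributions $q_0,q_1$, and let $v=q_1-q_0$ and $q_s=q_0+sv$. For $\zeta\in\CC$ define
\begin{align}
g_W(\zeta)=\int_0^1K^W_{q_s}(v,v;\zeta,1-\zeta)\dd s .
\end{align}
For fixed $s$ the integrand is almost periodic in the imaginary direction. The average over $s$ removes these recurrences.

\begin{lemma}\label{Lem:two-point}
If $W(q_0)$ and $W(q_1)$ commute, then $g_W$ is constant. Otherwise the entire function $g=g_W$ has the following properties.
\begin{itemize}
\item[(a)] $g(\zeta)=g(1-\zeta)$. For real $\beta$ we have $g(\beta)>0$ and $(\log g)''(\beta)>0$, and $g'(\beta)<0$ if $\beta<\frac12$.
\item[(b)] For real $\beta$ and $t$ we have $|g(\beta+it)|\leq g(\beta)$, and $\sup_{|t|\geq\varepsilon}|g(\beta+it)|<g(\beta)$ for every $\varepsilon>0$.
\item[(c)] The function $G(t)=g(\frac12+it)$ is real and even on $\RR$, and $G''(0)<0$.
\end{itemize}
\end{lemma}
\begin{proof}
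Let $X=W(v)$ and $\sigma_s=W(q_s)=\sigma_0+sX$. By Rellich's theorem~\cite[Section II.6]{kato}, $\sigma_s$ has orthonormal eigenvectors $e_a(s)$ and eigenvalues $\lambda_a(s)>0$ that are real analytic on a neighbourhood of $[0,1]$. With $X_{ab}=\langle e_a,Xe_b\rangle$ we get
\begin{align}
g_W(\zeta)=\sum_{a,b}\int_0^1\frac{|X_{ab}|^2}{\sqrt{\lambda_a\lambda_b}}\Big(\frac{\lambda_b}{\lambda_a}\Big)^{\zeta-\frac12}\dd s=\int_\RR e^{\omega(\zeta-\frac12)}\dd\nu(\omega), \label{Eq:nu}
\end{align}
where $\nu$ is a finite, nonnegative, even measure with compact support. If $X$ commutes with $\sigma_0$, then $X_{ab}=0$ whenever $\lambda_a\neq\lambda_b$, and $g_W$ is constant.

Suppose that they do not commute. We claim that $\nu$ has a nonzero absolutely continuous part. Join two indices $a\neq b$ by an edge if $X_{ab}(s)$ is not identically zero. There is at least one edge. If $\lambda_b/\lambda_a$ is not constant for some edge, the claim follows, since a nonconstant analytic function maps an absolutely continuous measure to an absolutely continuous measure.

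Assume instead that all these ratios are constant. Differentiating $\sigma_se_a=\lambda_ae_a$ gives $\lambda_a'=X_{aa}$, and $X_{ba}=(\lambda_a-\lambda_b)\langle e_b,e_a'\rangle$ for $b\neq a$. So the constant ratio along an edge is different from $1$, and
\begin{align}
\lambda_a''=2\operatorname{Re}\langle e_a',Xe_a\rangle=2\sum_{b\text{ joined to }a}\frac{|X_{ab}|^2}{\lambda_a-\lambda_b}. \label{Eq:second}
\end{align}
Take a connected component that contains an edge. Summing Equation~\eqref{Eq:second} over it gives zero, by antisymmetry. Its eigenvalues are positive constant multiples of each other, so each of them satisfies $\lambda_a''=0$. But for a largest one, the terms in Equation~\eqref{Eq:second} are nonnegative and not identically zero. This contradiction proves the claim.

In particular, $\nu$ is not concentrated at a point. Properties (a) and (c) now follow from Equation~\eqref{Eq:nu}, since $\nu$ is even and $(\log g)''(\beta)$ is a variance. For (b), note that $t\mapsto g(\beta+it)$ is the Fourier transform of a nonnegative measure of mass $g(\beta)$. The transform of its absolutely continuous part is continuous, has modulus strictly below the mass of that part for $t\neq0$, and tends to zero by the Riemann--Lebesgue lemma.
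\end{proof}

\begin{lemma}\label{Lem:calibrate}
Suppose that $W$ and $V$ match and that $W(q_0)$ and $W(q_1)$ do not commute. Then $g_W=g_V$.
\end{lemma}
\begin{proof}
Let $G_W(t)=g_W(\frac12+it)$ and $G_V(t)=g_V(\frac12+it)$. By Equation~\eqref{Eq:nu}, both are real and bounded. Apply Proposition~\ref{Prop:polar} with $k=2$, $\bu_l=(v,v)$ and $p_l=q_{s_l}$, and integrate over $s_1,\dots,s_n\in[0,1]$. This gives
\begin{align}
\int_\RR G_W(t)^nw_2(t)\dd t=\int_\RR G_V(t)^nw_2(t)\dd t\qquad\text{for all }n\geq1.
\end{align}
Hence $G_W$ and $G_V$ have the same distribution under the strictly positive probability density $w_2$. Since $G_W$ is not constant, neither is $G_V$. So properties (a)--(c) hold for both channels.

It follows that the maxima $G_W(0)$ and $G_V(0)$ are equal. By (b) and (c), for every $y$ slightly below this maximum the set $\{G_W>y\}$ is an interval $(-t_y,t_y)$ with $G_W(t_y)=y$, and $\{G_V>y\}$ is an interval of the same form. The two intervals have the same probability, so they coincide, and $G_V(t_y)=y=G_W(t_y)$. The points $t_y$ accumulate at zero, and the identity theorem gives $g_W=g_V$.
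\end{proof}

\subsection{Correlation functions of higher order}

We can now undo both the integral and the sum over orderings in Equation~\eqref{Eq:polar}.

\begin{proposition}\label{Prop:localize}
Suppose that $W$ and $V$ match and that the outputs of $W$ do not all commute. Then, for every positive distribution $p$ and all integers $k\geq3$ and $m\geq1$, the $k$-point functions satisfy
\begin{align}
\big(K^W_p\big)^m+\big(K^{W^\T}_p\big)^m=\big(K^V_p\big)^m+\big(K^{V^\T}_p\big)^m . \label{Eq:power-sums}
\end{align}
\end{proposition}
\begin{proof}
Positive distributions span $\RR^\cX$, so we can choose $q_0,q_1$ such that $W(q_0)$ and $W(q_1)$ do not commute. Let $g=g_W=g_V$, as given by Lemma~\ref{Lem:calibrate}. Fix a $k$-tuple $\bu$. For $t\in\HH_k$, let $\delta(t)$ be the left side of Equation~\eqref{Eq:power-sums} minus the right side, evaluated at $(\bu;z(t))$. This function is bounded and real analytic. By analytic continuation in $z$, it is enough to show that $\delta=0$.

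\emph{Step 1: test functions.} Read all indices modulo $k$. Given $\eta\in S_k$ and a label $j$, let $a=\eta^{-1}(j)$ and $b=\eta^{-1}(j+1)$. Let
\begin{align}
\zeta_j(\eta,t)=z_a+z_{a+1}+\dots+z_{b-1}
\end{align}
be the length of the arc that runs forward from label $j$ to label $j+1$. Let $\mathbf v_{j,s}$ be the $k$-tuple with $v$ in the entries $j$ and $j+1$ and with $q_s$ in all other entries. By (K1) and (K2),
\begin{align}
\int_0^1F^W_{q_s,\mathbf v_{j,s}}\dd s=g(\zeta_j)=\int_0^1F^V_{q_s,\mathbf v_{j,s}}\dd s .
\end{align}
Apply Proposition~\ref{Prop:polar} with $m$ factors $F_{p,\bu}$ and any number of factors $F_{q_s,\mathbf v_{j,s}}$, each with its own $j$ and $s$. Integrating over the parameters $s$ and taking linear combinations, we obtain
\begin{align}
\Big\langle\Big(\big(F^W_{p,\bu}\big)^m-\big(F^V_{p,\bu}\big)^m\Big)\,R\big(g(\zeta_1),\dots,g(\zeta_k)\big)\Big\rangle_k=0 \label{Eq:test}
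\end{align}
for every complex polynomial $R$ in $k$ variables.

\emph{Step 2: selecting the ordering.} Call $\eta$ dihedral if the labels $j$ and $j+1$ are neighbours on the circle for every $j$. These permutations are the $k$ rotations and the $k$ reflections. For such an $\eta$, let $z'_j$ be the length of the single arc between the labels $j$ and $j+1$. Then $z'$ is a permutation of $z$, and $\zeta_j$ equals $z'_j$ or $1-z'_j$. In both cases $g(\zeta_j)=g(z'_j)$. By (K1) and (K3), $F^W_{p,\bu}(\eta,t)$ equals $K^W_p(\bu;z')$ for a rotation and $K^{W^\T}_p(\bu;z')$ for a reflection, and likewise for $V$. Since $w_k(t)\dd t$ is symmetric, the dihedral permutations together contribute
\begin{align}
k\int_{\HH_k}\delta(t)\,R\big(g(z_1),\dots,g(z_k)\big)\,w_k(t)\dd t
\end{align}
to the left side of Equation~\eqref{Eq:test}.

For any $\eta$, the real part of $\zeta_j$ lies in $\{\frac1k,\dots,\frac{k-1}k\}$, so $|g(\zeta_j)|\leq g(\frac1k)$ by Lemma~\ref{Lem:two-point}. If $\eta$ is not dihedral, then $k\geq4$ and some $\zeta_j$ has its real part in $[\frac2k,\frac{k-2}k]$. For this $j$ we have $|g(\zeta_j)|\leq g(\frac2k)<g(\frac1k)$. Now fix a polynomial $R_0$ and take $R(y)=R_0(y)\prod_j\big(y_j/g(\frac1k)\big)^N$ in Equation~\eqref{Eq:test}. All functions involved are bounded and $w_k$ is integrable. So the terms that are not dihedral are exponentially small, and for some $\kappa<1$,
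\begin{align}
\int_{\HH_k}\delta(t)\,R_0\big(g(z_1),\dots,g(z_k)\big)\,h(t)^Nw_k(t)\dd t=O(\kappa^N),\qquad h(t)=\prod_{j=1}^k\frac{g(\frac1k+it_j)}{g(\frac1k)}, \label{Eq:small}
\end{align}
as $N\to\infty$.

\emph{Step 3: selecting the point.} Suppose that $\delta\neq0$. Let $L(t_1,\dots,t_{k-1})$ be the lowest nonzero homogeneous term of its Taylor series at $0$, and let $\ell\geq0$ be its degree. Write $\overline L$ for the polynomial with conjugated coefficients. Since $k\geq3$ we have $g'(\frac1k)\neq0$, and we may choose
\begin{align}
R_0(y)=\overline L\bigg(\frac{y_1-g(\frac1k)}{ig'(\frac1k)},\dots,\frac{y_{k-1}-g(\frac1k)}{ig'(\frac1k)}\bigg).
\end{align}
At $y_j=g(z_j)$, the $j$-th argument is $t_j+O(t_j^2)$. With $|t|^2=\sum_{j=1}^kt_j^2$, this gives
\begin{align}
\delta(t)\,R_0\big(g(z_1),\dots,g(z_k)\big)\,w_k(t)=w_k(0)\,|L(t)|^2+O(|t|^{2\ell+1}).
\end{align}
The linear terms of $\log h$ cancel, because $\sum_jt_j=0$. Thus $h(t)=\exp\big(-\frac c2|t|^2+O(|t|^3)\big)$ with $c=(\log g)''(\frac1k)>0$. Choose $\varepsilon>0$ such that $|h(t)|\leq e^{-c|t|^2/4}$ for $|t|\leq\varepsilon$. By Lemma~\ref{Lem:two-point}(b) we have $\sup_{|t|>\varepsilon}|h(t)|<1$, so the region $|t|>\varepsilon$ contributes an exponentially small amount to Equation~\eqref{Eq:small}. In the remaining region we rescale $t$ by $N^{-1/2}$ and use dominated convergence. The integral in Equation~\eqref{Eq:small}, multiplied by $N^{\ell+(k-1)/2}$, then converges to
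\begin{align}
w_k(0)\int_{\HH_k}|L(t)|^2e^{-c|t|^2/2}\dd t>0 .
\end{align}
This contradicts its exponential decay. Hence $\delta=0$.
\end{proof}

\section{Determining a channel from its divergences}\label{Sec:main}

\subsection{All block lengths}

\begin{theorem}\label{Thm:main}
Let $W$ and $V$ be cq channels with the same finite alphabet $\cX$ and finite-dimensional outputs. The following are equivalent.
\begin{itemize}
\item[(i)] $V\sim W$ or $V\sim W^\T$.
\item[(ii)] $D_f\big(W^{\otimes n}(P)\big\|W^{\otimes n}(Q)\big)=D_f\big(V^{\otimes n}(P)\big\|V^{\otimes n}(Q)\big)$ for all $f\in\cF$, all $n$ and all distributions $P,Q$ on $\cX^n$.
\item[(iii)] $I(P,W^{\otimes n})=I(P,V^{\otimes n})$ for all $n$ and all distributions $P$ on $\cX^n$.
\item[(iv)] $W$ and $V$ match, that is, their R\'enyi divergences of integer order agree as in Equation~\eqref{Eq:match}.
\end{itemize}
\end{theorem}
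\begin{proof}
Statement (i) implies (ii) by data processing and invariance under transposition, since $(W^\T)^{\otimes n}=(W^{\otimes n})^\T$. Statement (ii) implies (iii) by Equation~\eqref{Eq:Holevo}. Statement (iii) implies (iv) by Lemma~\ref{Lem:Holevo-Renyi}, applied to the tensor powers.

Assume (iv), and fix a positive distribution $p$. First suppose that each of the two channels has commuting outputs. Then $F^W_{p,\bu}$ and $F^V_{p,\bu}$ are constant functions of $(\eta,t)$. Since $\langle1\rangle_k=k!/(k-1)\neq0$, Proposition~\ref{Prop:polar} with $n=1$ gives $K^W_p=K^V_p$ for all $k\geq2$. The case $k=1$ is trivial, and Proposition~\ref{Prop:reconstruct} gives $V\sim W$.

Otherwise we may assume, by symmetry, that the outputs of $W$ do not all commute. Let $k\geq3$. By Proposition~\ref{Prop:localize} with $m=1$ and $m=2$, the pairs $(K^W_p,K^{W^\T}_p)$ and $(K^V_p,K^{V^\T}_p)$ have the same sum and the same product. Therefore
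\begin{align}
\big(K^V_p-K^W_p\big)\big(K^V_p-K^{W^\T}_p\big)=0 .
\end{align}
Both factors are entire functions of $(\bu,z_1,\dots,z_{k-1})$, so one of them vanishes identically. One of the two alternatives occurs for infinitely many $k$. By (K2), the $k$-point function determines those of lower order, so that alternative holds for every $k\geq1$. Proposition~\ref{Prop:reconstruct} now gives (i).
\end{proof}

\subsection{A single block length}

The proof above lets the block length tend to infinity. Comparing the two representations of the R\'enyi divergence shows that a bounded block length is enough. The Hockey-Stick divergence is a semialgebraic function of the channel, while the trace representation is an analytic one.

\begin{theorem}\label{Thm:finite}
For every $d$ there is an integer $n(d)$ with the following property. Let $W$ and $V$ be cq channels with the same finite alphabet and with output dimensions at most $d$. If $I(P,W^{\otimes n})=I(P,V^{\otimes n})$ for $n=n(d)$ and all distributions $P$ on $\cX^n$, then $W$ and $V$ are equivalent up to transposition.
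\end{theorem}
\begin{proof}
We can choose at most $2d^2$ letters whose pairs $(W_x,V_x)$ span all the others. By linearity, it is enough to prove equivalence up to transposition on these letters. So it suffices to find a block length for a fixed alphabet and fixed dimensions of the two joint supports. We then take the maximum over the finitely many cases. This is allowed because equality at block length $n$ implies equality at all smaller ones, as one sees by fixing the remaining letters.

Let $\bar p$ be the uniform distribution. Let $\cU$ be the set of pairs $(W,V)$ of families of \emph{Hermitian} matrices of the given sizes for which $W(\bar p)$ and $V(\bar p)$ are positive definite. This is an open, convex, semialgebraic set. Define
\begin{align}
Z_n=\Big\{(W,V)\in\cU:\ \tr\big(W^{\otimes n}(U)\big)_+=\tr\big(V^{\otimes n}(U)\big)_+\ \text{ for all }U\in\RR^{\cX^n}\Big\},\qquad Z=\bigcap_{n\geq1}Z_n .
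\end{align}
Each $Z_n$ is semialgebraic, by the Tarski--Seidenberg theorem~\cite{BCR}.

We claim that $(W,V)\in Z_n$ if and only if
\begin{align}
J_k\big(W^{\otimes n}(U),W(\bar p)^{\otimes n}\big)=J_k\big(V^{\otimes n}(U),V(\bar p)^{\otimes n}\big)\qquad\text{for all }k\geq2\text{ and }U\in\RR^{\cX^n}. \label{Eq:Zn}
\end{align}
Indeed, let $\mathcal C$ be the nonempty open set of those $U$ for which $W^{\otimes n}(U)$ and $V^{\otimes n}(U)$ are positive definite. Every real vector can be written as $U-\gamma\bar p^{\otimes n}$ with $U\in\mathcal C$ and $\gamma\geq0$. A continuous function of compact support on $[0,\infty)$ is determined by its moments. So by Equation~\eqref{Eq:moments}, membership in $Z_n$ is equivalent to Equation~\eqref{Eq:Zn} for $U\in\mathcal C$. Both sides are polynomials in $U$, which proves the claim.

The integral defining $J_k(A,B)$ converges locally uniformly for complex matrices $B$ with positive definite Hermitian part, so it is analytic there. Hence $Z_n$ is also the common zero set of a family of real analytic functions on $\cU$.

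Next we show that $Z=Z_1\cap\dots\cap Z_n$ for some $n$. This is an instance of Kurdyka's descending chain condition~\cite{kurdyka}, and we give the short argument. Every semialgebraic set is a finite union of connected, semialgebraic, real analytic submanifolds~\cite[Section 2.9]{BCR}. We prove by induction on the dimension that for each such manifold $M\subseteq\cU$ there is an $n$ with $M\cap Z_1\cap\dots\cap Z_n\subseteq Z$. If $M\subseteq Z$, there is nothing to prove. Otherwise one of the analytic functions defining some $Z_m$ is not identically zero on $M$. Then the semialgebraic set $M\cap Z_m$ has empty interior in $M$. So it is empty or a finite union of such manifolds of smaller dimension, and the induction hypothesis applies to these. The case $M=\cU$ gives the required $n$.

Finally, let $W$ and $V$ be cq channels whose Holevo informations agree at this block length, and hence at every $m\leq n$. Lemma~\ref{Lem:Holevo-Renyi} and Equation~\eqref{Eq:trace} give Equation~\eqref{Eq:Zn} at block length $m$, first for positive distributions $U$ and then, by polynomiality and homogeneity, for all $U$. So $(W,V)\in Z_1\cap\dots\cap Z_n=Z$. Taking $U=P-\gamma Q$, all Hockey-Stick divergences agree at all block lengths. This gives statement (ii) of Theorem~\ref{Thm:main}.
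\end{proof}

We do not know how $n(d)$ grows, or whether it can be taken to be independent of $d$.

\subsection{Some examples}

The transposition cannot be removed from Theorem~\ref{Thm:main}. If four qubit states $W_x$ span the Hermitian matrices, then the only linear map that takes $W$ to $W^\T$ is $\Theta$, which is not completely positive.

Next we spell out the classical twin mentioned in the introduction. Let $\rho,\sigma$ be positive definite states, and let the measure $\mu$ be the second derivative of $\gamma\mapsto E_\gamma(\rho\|\sigma)$. It has mass one and mean one, and $D_f(\rho\|\sigma)=\int f\dd\mu$ for $f\in\cF$~\cite[Section 4.1]{BHT}. So the distributions $\gamma\,\mathrm d\mu$ and $\mathrm d\mu$ on $(0,\infty)$ have the same $f$-divergences as $\rho$ and $\sigma$. The Holevo information at the prior $(\lambda,1-\lambda)$ is
\begin{align}
\lambda D(\rho\|\sigma)-D(\lambda\rho+(1-\lambda)\sigma\|\sigma). \label{Eq:binary}
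\end{align}
Both terms are $f$-divergences of the pair, for the same functions as in the classical case~\cite{HT,BHT}. So the Holevo informations of a single use agree too.

The following example shows that correlations between the inputs are needed as well.

\begin{proposition}\label{Prop:example}
There are cq channels $W^+$ and $W^-$, with six inputs and four-dimensional outputs, that are not equivalent up to transposition and have the following property. For every $n$ and any two product distributions $P,Q$ on $\cX^n$, one unitary conjugates the outputs of $(W^+)^{\otimes n}$ at $P$ and $Q$ into those of $(W^-)^{\otimes n}$.
\end{proposition}
\begin{proof}
In terms of the Pauli matrices, let $\Gamma_1,\dots,\Gamma_5$ be $X\otimes X$, $X\otimes Y$, $X\otimes Z$, $Y\otimes\Id$ and $-Z\otimes\Id$. These are anticommuting Hermitian unitaries with $\Gamma_1\cdots\Gamma_5=\Gamma_5\cdots\Gamma_1=\Id$. Set
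\begin{align}
W^\pm_0=\tfrac14\Id,\qquad W^\pm_x=\tfrac14(\Id\pm\Gamma_x),\quad x=1,\dots,5 .
\end{align}
Given distributions $p$ and $q$, choose a unit vector $c\in\RR^5$ orthogonal to $(p(x))_{x=1}^5$ and to $(q(x))_{x=1}^5$. The unitary $\sum_xc_x\Gamma_x$ anticommutes with $\sum_xp(x)\Gamma_x$ and $\sum_xq(x)\Gamma_x$. So it conjugates $W^+(p)$ into $W^-(p)$ and $W^+(q)$ into $W^-(q)$. For product distributions we take tensor products of such unitaries.

Suppose that a quantum channel $\Phi$ maps $W^+$ to $W^-$ or to $(W^-)^\T$. Then $\Phi$ is unital, and either $\Phi(\Gamma_x)=-\Gamma_x$ for all $x$ or $\Phi(\Gamma_x)=-\Gamma_x^\T$ for all $x$. In both cases $\Phi(\Gamma_x^2)=\Phi(\Gamma_x)^2$. By Choi's theorem on multiplicative domains~\cite{choi}, $\Phi$ is then multiplicative on the algebra generated by the $\Gamma_x$. This gives $\Id=\Phi(\Gamma_1)\cdots\Phi(\Gamma_5)=-\Id$, a contradiction.
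\end{proof}

For a binary alphabet, we leave open whether the divergences $D_f(\rho^{\otimes n}\|\sigma^{\otimes n})$ alone determine the pair up to equivalence and transposition.

\section{Applications to private and quantum capacities}\label{Sec:app}

\subsection{Classical-quantum wiretap channels}

Suppose that on input $x$ the receiver obtains the state $W_x$ on a system $B$ and the eavesdropper obtains $V_x$ on a system $E$. The private capacity is~\cite{devetak,CWY}
\begin{align}
\Cp(W,V)=\sup_{n\geq1}\frac1n\max_{U\to X^n}\big(I(U:B^n)-I(U:E^n)\big), \label{Eq:Cp}
\end{align}
where the maximum is over joint distributions of a classical variable $U$ and the input word.

\begin{theorem}\label{Thm:tie}
Let $W$ and $V$ be cq channels with the same finite alphabet and with output dimensions at most $d$. Suppose that $I(p,W)\geq I(p,V)$ for one positive distribution $p$. Then $\Cp(W,V)=0$ if and only if $W$ and $V$ are equivalent up to transposition. If they are not, then the term $n=n(d)$ in Equation~\eqref{Eq:Cp} is already positive.
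\end{theorem}
\begin{proof}
We use the standard description of the less noisy order by concavity~\cite{vandijk}. Let $H_n(P)=I(P,V^{\otimes n})-I(P,W^{\otimes n})$. If $U$ has distribution $r$ and the input has distribution $P_u$ given $U=u$, then
\begin{align}
I(U:B^n)-I(U:E^n)=\sum_ur(u)H_n(P_u)-H_n\Big(\sum_ur(u)P_u\Big).
\end{align}
So the $n$-th term in Equation~\eqref{Eq:Cp} vanishes exactly when $H_n$ is concave. If the channels are equivalent up to transposition, then $H_n=0$ for all $n$, and $\Cp(W,V)=0$.

Conversely, suppose that $H_n$ is concave for $n=n(d)$. It vanishes at the point masses, so it is nonnegative. By hypothesis $H_n(p^{\otimes n})=nH_1(p)\leq0$. A nonnegative concave function on a simplex that vanishes at an interior point vanishes everywhere. So $H_n=0$, and Theorem~\ref{Thm:finite} applies.
\end{proof}

The hypothesis on the Holevo information always holds for one of the two orders of the channels. This gives the following dichotomy.

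\begin{corollary}\label{Cor:dichotomy}
For cq channels with the same finite alphabet and finite-dimensional outputs, $\Cp(W,V)=\Cp(V,W)=0$ if and only if $W$ and $V$ are equivalent up to transposition.
\end{corollary}

The channels of Proposition~\ref{Prop:example} have the same Holevo information for every input to a single use. By Theorem~\ref{Thm:tie}, both $\Cp(W^+,W^-)$ and $\Cp(W^-,W^+)$ are positive. No comparison of unitarily invariant divergences between product inputs can detect this.

Petz's theorem~\cite{petz} says that a quantum channel which preserves a finite relative entropy can be reversed on the two states. Up to transposition, the conclusion remains true when we assume only zero private capacity in place of a channel from $V$ to $W$.

\begin{corollary}
Let $W$ and $V$ be cq channels with a binary alphabet and finite-dimensional outputs. If $\Cp(W,V)=0$ and $D(W_1\|W_0)=D(V_1\|V_0)<\infty$, then $W$ and $V$ are equivalent up to transposition.
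\end{corollary}
\begin{proof}
View $H_1$ as a function of the probability $\lambda$ of the input $1$. When the relative entropy is finite, the second term in Equation~\eqref{Eq:binary} is $O(\lambda^2)$. Hence $H_1(0)=H_1'(0)=0$. Since $H_1$ is concave, $H_1(\frac12)\leq0$, and Theorem~\ref{Thm:tie} applies.
\end{proof}

\subsection{Quantum channels and their complements}

Let $\cM$ and $\cN$ be quantum channels with the same input. One calls $\cM$ \emph{regularized less noisy} than $\cN$ if, for every $n$ and every ensemble of input states, the Holevo information at the output of $\cM^{\otimes n}$ is at least that at the output of $\cN^{\otimes n}$~\cite{watanabe,HRF}. For two linear maps we write $\cM\sim\cN$ if each is obtained from the other by applying a quantum channel to the output. A channel $\cN$ is called PPT if $\Theta\circ\cN$ is completely positive.

\begin{corollary}\label{Cor:order}
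Two finite-dimensional quantum channels $\cM$ and $\cN$ are each regularized less noisy than the other if and only if $\cM\sim\cN$ or $\cM\sim\Theta\circ\cN$. In the second case both channels are PPT.
\end{corollary}
\begin{proof}
The condition is sufficient by data processing and invariance under transposition. For the converse, choose finitely many states $\rho_x$ that span the Hermitian operators on the input. The cq channels $(\cN(\rho_x))_x$ and $(\cM(\rho_x))_x$ satisfy statement (iii) of Theorem~\ref{Thm:main}, so they are equivalent up to transposition. By linearity, the converting channels work for all inputs. Finally, if $\cM=\Phi\circ\Theta\circ\cN$ and $\Theta\circ\cN=\Psi\circ\cM$, then both $\Theta\circ\cN$ and $\Theta\circ\cM=(\Theta\circ\Phi\circ\Theta)\circ\cN$ are completely positive.
\end{proof}

We finish with the case where the second receiver is the environment. A channel $\cN$ is \emph{degradable} if its complement $\cN^c$ is obtained from it by applying a quantum channel to the output, and \emph{antidegradable} if $\cN^c$ is degradable. Its quantum capacity is~\cite{devetak}
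\begin{align}
\Cq(\cN)=\sup_{n\geq1}\frac1n\max_\rho\Big(S\big(\cN^{\otimes n}(\rho)\big)-S\big((\cN^c)^{\otimes n}(\rho)\big)\Big). \label{Eq:Cq}
\end{align}
Its private capacity $\Cp(\cN)$ is at least that of any cq wiretap channel with $W_x=\cN(\rho_x)$ and $V_x=\cN^c(\rho_x)$. We use three known facts. Antidegradable channels have zero quantum and private capacity, by data processing. Entanglement-breaking channels are antidegradable~\cite{CRS}. Lastly, if a channel and its complement are both PPT, then the channel is entanglement breaking~\cite{MS}. The last two facts remove the transposition from the conclusion.

\begin{theorem}\label{Thm:complement}
For a finite-dimensional quantum channel $\cN$, the following are equivalent.
\begin{itemize}
\item[(i)] $\cN$ is both degradable and antidegradable.
\item[(ii)] $\Cq(\cN)=\Cq(\cN^c)=0$.
\item[(iii)] $\Cp(\cN)=0$, and $S(\cN(\rho))\geq S(\cN^c(\rho))$ for one positive definite input state $\rho$.
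\end{itemize}
\end{theorem}
\begin{proof}
For pure states $\psi_x$, let $W_x=\cN(\psi_x)$ and $V_x=\cN^c(\psi_x)$. These are the two marginals of a pure state, so $S(W_x)=S(V_x)$. With $\rho_P=\sum P(x_1,\dots,x_n)\,\psi_{x_1}\otimes\dots\otimes\psi_{x_n}$ we therefore have
\begin{align}
I(P,W^{\otimes n})-I(P,V^{\otimes n})=S\big(\cN^{\otimes n}(\rho_P)\big)-S\big((\cN^c)^{\otimes n}(\rho_P)\big). \label{Eq:coherent}
\end{align}

If (i) holds, then $\cN$ and $\cN^c$ are both antidegradable, so all their capacities above vanish. Also $W\sim V$, so both sides of Equation~\eqref{Eq:coherent} are zero. This gives (ii) and (iii).

Assume (ii), and choose the $\psi_x$ so that they span the Hermitian operators. By Equation~\eqref{Eq:Cq} for $\cN$ and for $\cN^c$, the right side of Equation~\eqref{Eq:coherent} always vanishes. By Theorem~\ref{Thm:main}, $W$ and $V$ are equivalent up to transposition.

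Assume (iii). Subtract from $\rho$ a small multiple of the sum of a spanning family of pure states, and diagonalize the remainder. This writes $\rho=\sum_xp(x)\psi_x$ with a positive distribution $p$ and with spanning pure states $\psi_x$. Then $I(p,W)\geq I(p,V)$ by Equation~\eqref{Eq:coherent}, and $\Cp(W,V)\leq\Cp(\cN)=0$. By Theorem~\ref{Thm:tie}, $W$ and $V$ are again equivalent up to transposition.

In both cases linearity gives $\cN^c\sim\cN$ or $\cN^c\sim\Theta\circ\cN$. The first alternative is (i). In the second, $\cN$ and $\cN^c$ are both PPT by Corollary~\ref{Cor:order}. Hence both are entanglement breaking, and so both are antidegradable. This is again (i).
\end{proof}

\end{document}
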